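\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\DM}{D_{\mathrm M}}
\newcommand{\hlo}{h_{\mathrm m}}
\newcommand{\hhi}{h_{\mathrm M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Asymptotically optimal extremum seeking of coupled strongly convex maps
under noise and distinct unknown bounded delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study extremum seeking (ES) for $n$-dimensional strongly convex static maps
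with Lipschitz Hessian. Each input has its own unknown fast-varying delay. The
vector of delays moves arbitrarily in a compact set $\Delta$, but does not
react to the data. The output is read through a known stable linear filter in
white Gaussian noise of intensity $\sigma$, a model that covers coloured noise
and random drift of the extremum value. We prove that the smallest worst-case
expected loss over a known horizon $T$, among all causal controllers with
commands in a given box, is $(1+o(1))\sigma V\sqrt T$. The constant $V$ is the
value of a frequency-domain semidefinite program, maximized over the
probability distributions on $\Delta$. The Hessian may couple the inputs in any
way. One randomized controller attains $V$ for all $\Delta$ and all Hessians,
given only bounds on them. It identifies the statistics of the delays on a
random time window and shapes a multi-tone dither for the next one. If only a
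common measurement delay is uncertain, by $\pm\rho$, then $V$ does not depend
on the Hessian, and it tends to $n\cosh(\Omega\rho)$ for sharp high-pass
filters with cut-off $\Omega$. If two or more input delays range independently
over intervals of equal length, then $V$ is bounded over all Hessians if and
only if the filter has nonzero static gain.
\end{abstract}

\section{Introduction}

ES optimizes an unknown map on line by adding a dither to its input and
demodulating its output. The stability proof in \cite{kw} has been extended in
many directions, including Newton-based schemes \cite{gkn} and noisy
measurements \cite{ss}.

Delays shift the phase on which demodulation relies. Known delays can be
compensated by predictors \cite{okt,mk}, which tolerate a small mismatch
\cite{rokg}. Yang and Fridman \cite{yf} obtained quantitative stability
conditions for large distinct input delays and a large measurement delay with a
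fast-varying uncertainty. Their nominal delays are known and commensurable, the
uncertainty is a small fraction of the dither period, and the Hessian is close
to a known matrix, which is first diagonalized. They remark that quantitative
results appear impossible when nothing is known about the Hessian.

Recently, non-quadratic maps with a small delay uncertainty and a small
disturbance were treated in \cite{lzs}. Large unknown measurement delays were
handled in \cite{jfy}, for quadratic maps without noise, by slowing down the
dither. Estimation of the Hessian under such delays is described there as
intractable. These results are sufficient conditions for particular schemes.
They do not say how much performance every scheme must lose. A loss is to be
expected, since delay uncertainty calls for slow dithers, whereas drift and
low-frequency noise call for fast ones. Distinct delays add a second conflict.
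A dither is cheapest along a valley of the map, but unequal delays push it off
the valley.

In this paper, we determine the outcome of both conflicts. With the notation of
Section~\ref{s3}, the minimax loss over $[0,T]$ is
$(1+o(1))\sigma V(\Delta,H)\sqrt T$, where $H$ is the Hessian at the extremum
and
\[
V(\Delta,H)=\sup_{\nu}\ \max\big\{\tr X:\
G_\nu(\omega)^*X^\T HXG_\nu(\omega)\le H_\nu(\omega)\ \ \forall\omega>0\big\}.
\]
Here $\nu$ is a distribution of the delay vector, $G_\nu$ is the mean frequency
response from the commands to the sensor, and $H_\nu$ is the mean cost of a
tone. The map is strongly convex, the horizon and the sensor are known, and the
delays are bounded and do not react to the data.

The contribution is as follows. 1) The lower bound holds for every causal
controller with commands in a given box, even one that knows $\Delta$ and $H$.
2) It is attained by a controller that knows only bounds on them. No
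commensurability, smallness or decoupling is assumed. 3) We evaluate $V$ in
several cases. The results show when the delays are free, what it costs to use
dithers that are fast relative to the delay uncertainty, and when the Hessian
matters.

For independent noise and no delays, the order $n\sqrt T$ is due to Shamir
\cite{sh}. Sharp constants for the terminal error on quadratic maps were found
in \cite{yu}, and we use a shrinking Gaussian prior as in that paper. We also
borrow the chattering of relaxed controls \cite{wa}, Elfving's duality for
optimal experiments \cite{el,st}, multi-tone input design \cite{me}, and the
prediction of averages of arbitrary sequences \cite{dr,qv}. The last tool lets
the controller answer the actual delay distribution, although the delays obey
no statistical model. Hence we do not need one dither that is optimal against
all distributions.

Section~\ref{s2} contains preliminaries. Section~\ref{s3} presents the
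algorithm and the main theorem. Section~\ref{s4} evaluates $V$ and gives
examples, and Section~\ref{s5} concludes. The longer proofs are in the Appendix.

\section{Notation and Preliminaries}\label{s2}

\textbf{Notation:} For vectors and matrices, $\T$ and $*$ denote the transpose
and the conjugate transpose. Inequalities between Hermitian matrices are in the
semidefinite sense, $\circ$ is the entrywise product, and $|z|_H^2=z^*Hz$. We
write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, and
$\|\cdot\|_2$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of
$L^2[0,T]$. The set $\mathcal P(\Delta)$ of probability measures on a compact
set $\Delta$ carries the weak topology, in which it is compact. The
\emph{occupation measure} of a function $D$ on an interval is the law of $D(t)$
for $t$ uniform on that interval. For $u:\R\to\R^n$ and $d\in\R^n$ we put
\[
u^d(t)=[u_1(t-d_1),\dots,u_n(t-d_n)]^\T,\qquad
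E_\omega(d)=\diag\{\ee^{-\ii\omega d_1},\dots,\ee^{-\ii\omega d_n}\}.
\]

We use the Girsanov theorem for bounded drifts \cite{ks} and the following
vector form of a prediction lemma from \cite{dr,qv}.

\begin{lemma}\label{l1}
Let $f_1,\dots,f_{2^r}$ be vectors with $|f_q|\le c$. Choose $l$ uniformly in
$\{1,\dots,r\}$, and then one of the $2^{r-l}$ dyadic index intervals of length
$2^l$ uniformly. The averages $f',f''$ over its two halves satisfy
$\E|f'-f''|^2\le4c^2/r$.
\end{lemma}

\begin{proof}
Let $A_l$ be the mean squared norm of the averages over the dyadic intervals of
length $2^l$. The parallelogram law gives
$\E[|f'-f''|^2\,|\,l]=4(A_{l-1}-A_l)$. Sum over $l$ and use $A_0\le c^2$.
\end{proof}

\section{ES with Distinct Unknown Delays}\label{s3}

\subsection{Multi-variable static map}

The controller issues a command $u(t)\in\R^n$ and observes $Z$, where $Z(0)=0$,
\begin{equation}\label{plant}
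\begin{gathered}
y(t)=Q\big(u_1(t-D_1(t)),\dots,u_n(t-D_n(t))\big),\\
\dd Z(t)=(\mathcal Wy)(t)\,\dd t+\sigma\,\dd B(t),\qquad
(\mathcal Wy)(t)=\int_{[0,t]}y(t-s)\,w(\dd s).
\end{gathered}
\end{equation}
Here $B$ is a standard Brownian motion, and $D_j(t)$ is the total delay from
the $j$th command to the sensor. We assume the following.

\textbf{A1.} Two compact boxes $\Theta\subset\operatorname{int}\mathcal U$ with
nonempty interiors are known. The map $Q$ belongs to the class $\mathcal Q$ of
$C^2$ functions on $\mathcal U$ such that $\hlo I\le\nabla^2Q\le\hhi I$,
$\nabla^2Q$ is $h_3$-Lipschitz, the minimizer $\theta^\star$ lies in $\Theta$,
and $Q^\star=Q(\theta^\star)$ satisfies $|Q^\star|\le Q_{\mathrm M}$. The
positive constants $\hlo,\hhi,h_3,Q_{\mathrm M}$ are known. We write
$H=\nabla^2Q(\theta^\star)$.

\textbf{A2.} The delay $D=[D_1,\dots,D_n]^\T$ is an unknown deterministic Borel
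function with values in a compact set $\Delta\subset(0,\DM]^n$. The bound $\DM$
is known.

\textbf{A3.} The number $\sigma>0$ and the impulse response $w$ are known. The
latter is a nonzero finite signed measure on $[0,\infty)$ with
$w_1=\int s\,|w|(\dd s)<\infty$. Its Laplace transform is denoted by $W$.

A controller $\mathcal C$ is \emph{admissible} if $u(t)\in\mathcal U$ is a
progressively measurable function of $Z|_{[0,t]}$ and of a random seed $\zeta$
independent of $B$. For $t<0$, $u(t)$ is a fixed point $x_0\in\Theta$. The
delays are bounded away from zero, so the closed loop has a unique solution by
the method of steps. Its loss is
\[
J_T(\mathcal C,Q,D)=\E\int_0^T\big(y(t)-Q^\star\big)\,\dd t .
\]

\begin{remark}\label{r1}
The filter may describe the sensor, or it may whiten coloured noise. For
example, $W(s)=s/(s+b)$ is equivalent to measuring $y$ in noise of spectral
density $\sigma^2(1+b^2/\omega^2)$, that is, white noise plus a random-walk
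drift of $Q^\star$. As in \cite{okt,mk}, our distinct delays act on the
arguments of the map. In \cite{yf} the constant input delays act on the update
law, and so may be viewed as part of the controller.
\end{remark}

For $\nu\in\mathcal P(\Delta)$ and any matrix $H>0$, define
\[
G_\nu(\omega)=W(\ii\omega)\int E_\omega(d)\,\nu(\dd d),\qquad
H_\nu(\omega)=\int E_\omega(d)^*HE_\omega(d)\,\nu(\dd d).
\]
We call $X\in\R^{n\times n}$ \emph{feasible} if
\begin{equation}\label{lmi}
G_\nu(\omega)^*X^\T HXG_\nu(\omega)\le H_\nu(\omega)\qquad\forall\omega>0 .
\end{equation}
By the Schur complement, these are linear matrix inequalities in $X$. Put
\begin{equation}\label{V}
v(\nu,H)=\max\{\tr X:X\text{ feasible}\},\qquad
V(\Delta,H)=\sup_{\nu\in\mathcal P(\Delta)}v(\nu,H).
\end{equation}
These definitions make sense for every nonempty compact $\Delta\subset\R^n$.
The function $W$ is analytic in the right half-plane and continuous up to the
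boundary. By Schwarz reflection it cannot vanish on an interval of the
imaginary axis. Hence
\begin{equation}\label{small}
W(\ii\omega)\ne0\quad\text{for some arbitrarily small }\omega>0 .
\end{equation}
At such a frequency $G_\nu(\omega)^{-1}$ is bounded uniformly in $\nu$. Thus
the feasible matrices are uniformly bounded and $V<\infty$.

A \emph{design} $\mathsf d$ is a finite list of triples $(\omega_l,s_l,m_l)$
with $\omega_l>0$ and $s_l,m_l\in\mathbf C^n$. Frequencies may repeat. With
independent phases $\phi_l$, uniform on $[0,2\pi)$, it defines the dither and
the demodulation signal
\[
S(t)=\sqrt2\sum_l\re\big(s_l\ee^{\ii(\omega_lt+\phi_l)}\big),\qquad
M(t)=\sqrt2\sum_l\re\big(m_l\ee^{\ii(\omega_lt+\phi_l)}\big).
\]
Its demodulation gain, noise covariance and cost are
\begin{gather*}
K_\nu=\sum_l\re\big[\bar m_l\,(G_\nu(\omega_l)s_l)^\T\big],\qquad
N=\sum_l\re(m_lm_l^*),\\
\Psi(\mathsf d;\nu,H)=\frac12\sum_ls_l^*H_\nu(\omega_l)s_l+\frac12\tr(H^{-1}N).
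\end{gather*}
The first term of $\Psi$ will be the loss due to the dither, and the second the
loss due to the final error. The next lemma is proved in Appendix A1.

\begin{lemma}\label{l2}
We have $v(\nu,H)=\inf\{\Psi(\mathsf d;\nu,H):K_\nu=I\}$. The infimum may be
restricted to designs with $n^2+1$ tones.
\end{lemma}

\subsection{ES algorithm and main result}

The best design depends on the unknown pair $(\nu,H)$, which lies in the
compact set
\[
\mathcal X=\mathcal P([0,\DM]^n)\times\mathcal H,\qquad
\mathcal H=\{H:\hlo I\le H\le\hhi I\}.
\]
We identify its relevant features from intermodulation products. A \emph{pilot}
is a finite list of quadruples $p=(j,k,\alpha,\beta)$, where
$j,k\in\{1,\dots,n\}$, $\alpha,\beta\in\R$ and $\alpha+\beta>0$. Let $e_j$ be
the coordinate vectors and $\phi_p,\phi_p'$ independent uniform phases. The
dither of the pilot and the entries of its demodulation vector $M$ are
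\[
S(t)=2\sum_p\big[e_j\cos(\alpha t+\phi_p)+e_k\cos(\beta t+\phi_p')\big],\qquad
M_p(t)=\ee^{-\ii((\alpha+\beta)t+\phi_p+\phi_p')}.
\]
The pilot measures the vector $\Gamma(\nu,H)$ with entries
\[
\Gamma_p(\nu,H)=H_{jk}\,W(\ii(\alpha+\beta))
\int\ee^{-\ii\alpha d_j-\ii\beta d_k}\,\nu(\dd d).
\]

Time is divided into blocks of length $\ell=\ln T$. To \emph{run} a design or a
pilot on the block $[t_0,t_0+\ell)$, at a point $x\in\Theta$ and with amplitude
$a$, we draw new phases and set
\begin{equation}\label{block}
u(t)=\begin{cases}x,&t\in[t_0,t_0+\DM),\\
x+aS(t),&t\in[t_0+\DM,t_0+\ell),\end{cases}\qquad
Y=\frac1\ell\int_{t_0}^{t_0+\ell}M(t)\,\dd Z(t).
\end{equation}
The next two lemmas are proved in Appendices A2 and A3.

\begin{lemma}\label{l3}
Fix a design or a pilot. Let $\ell$ be large, $0<a\le1/\ell$, and let $\nu$ be
the occupation measure of $D$ on the block. Let $\E'$ be the expectation given
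everything up to time $t_0$, including $x$ but not the new phases. Then
$\E'|Y|^4=O(\ell^{-2})$. For a design,
\[
\E'Y=a\big(K_\nu+O(\ell^{-1})\big)\nabla Q(x)+O(a^3),\qquad
\E'YY^\T=\sigma^2N/\ell+O(\ell^{-2}).
\]
For a pilot, $\E'Y=a^2\big(\Gamma(\nu,\nabla^2Q(x))+O(\ell^{-1})\big)$. The
implied constants do not depend on $Q$, $\Delta$, $D$, $x$, $a$, $t_0$ or the
earlier commands.
\end{lemma}

For $\delta\in(0,1)$, put $\Psi_\delta=\Psi+\delta^{-2}\|K_\nu-I\|^2$.

\begin{lemma}\label{l4}
For each $\delta\in(0,1)$ there are a finite set $\mathcal L_\delta$ of
designs, a pilot and a number $\eta>0$, none depending on $\Delta$, with the
following properties.

\textbf{(i)} If two points of $\mathcal X$ satisfy
$|\Gamma(\nu,H)-\Gamma(\nu',H')|\le2\eta$, then $\|H-H'\|\le\delta$ and
$|\Psi_\delta(\mathsf d;\nu,H)-\Psi_\delta(\mathsf d;\nu',H')|\le\delta$ for all
$\mathsf d\in\mathcal L_\delta$.

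\textbf{(ii)} For every compact $\Delta\subset[0,\DM]^n$, the number
$V_\delta(\Delta,H)=\sup_{\nu\in\mathcal P(\Delta)}
\min_{\mathsf d\in\mathcal L_\delta}\Psi_\delta(\mathsf d;\nu,H)$ satisfies
\[
\limsup_{\delta\to0}\ \sup_{H\in\mathcal H}
\big[V_\delta(\Delta,H)-V(\Delta,H)\big]\le0 .
\]
\end{lemma}

By \eqref{small}, fix $\bar\omega>0$ with $W(\ii\bar\omega)\ne0$ and
$(\bar\omega\DM)^2\le\hlo/(2\hhi)$. The \emph{slow design} has $n$ tones with
$\omega_l=\bar\omega$, $s_l=e_l$ and $\bar m_l=e_l/W(\ii\bar\omega)$. Its gain
is $\int\diag\{\cos\bar\omega d_j\}\,\nu(\dd d)$, which is within
$\hlo/(4\hhi)$ of $I$ for every $\nu$. Given $\delta$ and a large $T$, the
algorithm has five steps.

\textbf{Step 1 (gradient ES).} For $0\le q<q_1=\lceil\delta T^{9/10}/\ell\rceil$,
run the slow design at $x_q$ with $a_1=T^{-1/5}$, obtain $Y_q$, and put
\begin{equation}\label{sa}
x_{q+1}=\Pi_\Theta\big(x_q-\kappa_qY_q/a_1\big),\qquad
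\kappa_q=\frac6{\hlo(q+3)},
\end{equation}
where $\Pi$ is the Euclidean projection. Let $x=x_{q_1}$.

\textbf{Step 2 (random windows).} Let $r=\lfloor\frac1{10}\log_2T\rfloor$.
Group the subsequent blocks into $2^r$ units of $\lceil T^{4/5}/\ell\rceil$
blocks each. Choose a dyadic interval of units as in Lemma~\ref{l1}. Call its
halves $I_1$ and $I_2$, and let $L$ be the duration of each. Hold $u=x$ until
$I_1$ begins.

\textbf{Step 3 (identification).} On each block of $I_1$, run the pilot of
Lemma~\ref{l4} at $x$ with $a_2^2=T^{1/4}L^{-3/4}$. Let $\hat\Gamma$ be the
average of $Y/a_2^2$. Let $(\tilde\nu,\tilde H)$ be a measurably chosen
minimizer of $|\Gamma-\hat\Gamma|$ on $\mathcal X$, and let $\mathsf d$
minimize $\Psi_\delta(\cdot\,;\tilde\nu,\tilde H)$ on $\mathcal L_\delta$.

\textbf{Step 4 (shaped dither).} On each block of $I_2$, run $\mathsf d$ at $x$
with $a_3^2=\sigma\sqrt T/L$. Let $\hat g$ be the average of $Y/a_3$.

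\textbf{Step 5 (Newton step).} Hold
$u=\Pi_{\mathcal U}(x-\tilde H^{-1}\hat g)$ until time $T$.

\begin{theorem}\label{t1}
Let \textbf{A1--A3} hold, and let $V$ be given by \eqref{V}.

\textbf{(i)} Fix $\Delta$ and $H\in\mathcal H$. Every family $\mathcal C_T$ of
admissible controllers, which may depend on $\Delta$ and $H$, satisfies
\[
\liminf_{T\to\infty}\ \sup_{Q,D}\ \frac{J_T(\mathcal C_T,Q,D)}{\sqrt T}
\ \ge\ \sigma V(\Delta,H).
\]
The supremum is over the quadratic maps in $\mathcal Q$ with Hessian $H$ and
the delays with values in $\Delta$.

\textbf{(ii)} There is a choice $\delta=\delta(T)\to0$, depending only on the
known data in \textbf{A1--A3}, such that the controllers $\mathcal C_T$ of
Steps 1--5 satisfy, for every compact $\Delta\subset(0,\DM]^n$,
\[
\limsup_{T\to\infty}\ \sup_{Q,D}\Big[\frac{J_T(\mathcal C_T,Q,D)}{\sqrt T}
-\sigma V\big(\Delta,\nabla^2Q(\theta^\star)\big)\Big]\le0 .
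\]
The supremum is over all $Q\in\mathcal Q$ and all delays with values in $\Delta$.
\end{theorem}

\begin{proof}
See Appendices A4 and A5.
\end{proof}

\begin{remark}
For windows fixed in advance, the delays on $I_1$ carry no information about
those on $I_2$. Step 2 removes this obstacle by randomizing the position and
the length of the windows. This is why $V$ is a supremum over $\nu$ of an
infimum over designs, in that order. The price is a prediction error whose mean
square is bounded only by $O(1/\ln T)$. Theorem~\ref{t1} identifies the limit,
and we make no claim about short horizons or computational cost.
\end{remark}

\section{The Price of Delay Uncertainty}\label{s4}

Put $\|W\|_\infty=\sup_\omega|W(\ii\omega)|$. For a constant delay, \eqref{lmi}
reads $\|H^{1/2}XH^{-1/2}\|\le1/\|W\|_\infty$, so $V=n/\|W\|_\infty$ however
large the delay is. We compare other sets $\Delta$ with this value. The proofs
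are in Appendix A6.

\begin{corollary}\label{c1}
For all $\Delta$ and $H$ we have
$n/\|W\|_\infty\le V(\Delta,H)\le n/|W(0)|$, where $n/0=\infty$. If $\Delta$ is
finite and $|W(\ii\omega)|\to\|W\|_\infty$ as $\omega\to\infty$, then
$V(\Delta,H)=n/\|W\|_\infty$.
\end{corollary}

Thus in white noise ($W=1$) all bounded delays are free to leading order. Under
drift, arbitrary switching among finitely many delay vectors is still free,
whether or not they are commensurable.

\subsection{Uncertain measurement delay}

Let $\bar D\in\R^n$, $\rho>0$ and $\mathbf 1=[1,\dots,1]^\T$. For a measure
$\mu$ on $\R$, let $\hat\mu(\omega)=\int\ee^{-\ii\omega t}\mu(\dd t)$. Define
\[
\gamma=\inf_{\mu\in\mathcal P([-\rho,\rho])}\ \sup_{\omega>0}
|W(\ii\omega)\hat\mu(\omega)| ,
\]
which is positive by \eqref{small}.

\begin{corollary}\label{c2}
Let $\Delta=\{\bar D+t\mathbf 1:|t|\le\rho\}$. Then $V(\Delta,H)=n/\gamma$ for
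all $H$ and $\bar D$. If moreover $\|W\|_\infty\le1$ and $\Omega>0$, then:

\textbf{(i)} $V\le n\cosh(\Omega\rho)/c$ whenever $|W(\ii\omega)|\ge c>0$ for
all $\omega\ge\Omega$;

\textbf{(ii)} $V\ge n\cosh(\Omega\rho)$ whenever
$|W(\ii\omega)|\le1/\cosh(\Omega\rho)$ for all $0<\omega\le\Omega$.
\end{corollary}

The extremal function behind the hyperbolic cosine is the classical antenna
pattern of Dolph and van der Maas \cite{do,vm}.

\subsection{Independently uncertain input delays}

Now let $\Delta=\bar D+[-\rho,\rho]^n$. Let $H_{\mathrm u}$ be $H$ rescaled to
unit diagonal, with entries $H_{jk}/\sqrt{H_{jj}H_{kk}}$.

\begin{corollary}\label{c3}
If $W(0)=0$, then
\[
\frac{\rho}{\sqrt3\,w_1}\tr H_{\mathrm u}^{-1/2}\ \le\ V(\Delta,H)\ \le\
\frac{\sqrt n}{\gamma}\tr H_{\mathrm u}^{-1/2}.
\]
Hence, for $n\ge2$ and any $W$ in \textbf{A3}, $\sup_{H>0}V(\Delta,H)$ is finite
if and only if $W(0)\ne0$.
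\end{corollary}

Corollaries~\ref{c2} and \ref{c3} answer, for the asymptotic loss, the question
about unknown Hessians raised in \cite{yf}. A constant independent of the
Hessian exists when only the measurement delay is uncertain. Under drift, none
exists once the input delays vary independently, however small $\rho$ is. For
small $\rho$ the effect of coupling can be computed to first order.

\begin{corollary}\label{c4}
Let $W(s)=s/(s+b)$ with $b>0$, and fix $H>0$. As $b\rho\to0$,
\[
V(\Delta,H)=n+b\rho\,\max_\Sigma\
\tr\big(H^{-1/2}(H\circ\Sigma)H^{-1/2}\big)^{1/2}+o(b\rho),
\]
where $\Sigma$ ranges over the covariance matrices of distributions on
$[-1,1]^n$.
\end{corollary}

\subsection{Examples}

Example 4.1. (\emph{Fast dithers}) In the setting of Corollary~\ref{c2}, take
the Butterworth high-pass filter with
$|W(\ii\omega)|^2=\omega^{2k}/(\omega^{2k}+\Omega^{2k})$. Applying (i) slightly
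above $\Omega$ and (ii) slightly below it gives $V\to n\cosh(\Omega\rho)$ as
$k\to\infty$. So a randomized controller can work without low frequencies even
if $\rho$ spans many dither periods. The price is small in the regime
$\Omega\rho\ll1$ of \cite{yf}, and it is exponential in $\Omega\rho$ beyond it.

\medskip\noindent
Example 4.2. (\emph{Two coupled inputs}) In Corollary~\ref{c4}, let $n=2$. Since
$V$ is invariant under diagonal rescaling of $H$ (Appendix A6), take
$H=\left[\begin{smallmatrix}1&c\\c&1\end{smallmatrix}\right]$. By the
Cauchy--Schwarz inequality, the trace in the corollary is at most
$[\tr H^{-1}\tr(H\circ\Sigma)]^{1/2}\le2/\sqrt{1-c^2}$. Equality holds when
$d_1=-d_2=\pm1$ with equal probabilities. Thus
\[
V=2+\frac{2b\rho}{\sqrt{1-c^2}}+o(b\rho),
\]
and to first order the worst delays move in opposite directions. The nominal
Hessian in Example 3.3 of \cite{yf}, with its sign reversed, has $c^2=1/2$.
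There, coupling multiplies the first-order price of delay uncertainty by
$\sqrt2$.

\section{Conclusion}\label{s5}

We found the asymptotically minimax loss of ES for strongly convex static maps
with any coupling, any compact set of positive delay vectors and any sensor
satisfying \textbf{A3}. Chattering delays give the lower bound, and a dither
shaped from predicted delay statistics attains it. Delays that react to the
data, unknown horizons and sharp finite-time bounds are not covered.

\section*{Appendix}

\subsection*{A1: Proof of Lemma \ref{l2}}

Let $\mathcal A$ be the bounded symmetric set of real matrices
$\re[\bar m(G_\nu(\omega)s)^\T]$ with $\omega>0$, $s^*H_\nu(\omega)s\le1$ and
$m^*H^{-1}m\le1$. The Frobenius product of such a matrix with $X$ is
$\re(m^*XG_\nu(\omega)s)$. So the support function of $\mathcal A$ is
\[
X\mapsto\sup_{\omega>0}\|H^{1/2}XG_\nu(\omega)H_\nu(\omega)^{-1/2}\| .
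\]
It is a norm, because some $G_\nu(\omega)$ is invertible, and its unit ball is
the feasible set. Hence the closed convex hull of $\mathcal A$ is the unit ball
of the dual norm, and the dual norm of $I$ is $v=v(\nu,H)$.

For $v'>v$, the matrix $I/v'$ is interior to this ball, so it lies in the convex
hull of $\mathcal A$. By Carath\'eodory's theorem it is a convex combination of
$n^2+1$ elements of $\mathcal A$, with weights $\lambda_l$. Multiplying the
corresponding $s_l,m_l$ by $\sqrt{v'\lambda_l}$ gives a design with $K_\nu=I$
and $\Psi\le v'$. Conversely, if $K_\nu=I$ and $X$ is feasible, then
\[
\tr X=\sum_l\re\big(m_l^*XG_\nu(\omega_l)s_l\big)
\le\sum_l|m_l|_{H^{-1}}|s_l|_{H_\nu(\omega_l)}\le\Psi .
\]

\subsection*{A2: Proof of Lemma \ref{l3}}

Let $\chi$ be the indicator of the block. By Fubini's theorem,
\[
\ell Y=\int_0^{t_0+\ell}\varphi y\,\dd t+\sigma\int\chi M\,\dd B,\qquad
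\varphi(t)=\int(\chi M)(t+s)\,w(\dd s).
\]
Put $M^w(t)=\int M(t+s)\,w(\dd s)$. Since
$\int|\chi(t+s)-\chi(t)|\,\dd t\le2s$,
\begin{equation}\label{edge}
\int|\varphi-\chi M^w|\,\dd t\le2w_1\sup|M| .
\end{equation}
Let $\tilde S_j(t)=S_j(t-D_j(t))$ if $t-D_j(t)\ge t_0+\DM$, and
$\tilde S_j(t)=0$ otherwise. Let $y^0$ be the output that would result from
$a=0$ in this block. It is bounded, independent of the new phases, and equal to
$Q(x)$ for $t\ge t_0+\DM$. By \eqref{block}, for $t<t_0+\ell$,
\begin{equation}\label{taylor}
y=y^0+Q(x+a\tilde S)-Q(x)
=y^0+a\tilde S^\T\nabla Q(x)+\frac{a^2}2\tilde S^\T\nabla^2Q(x)\tilde S+O(a^3).
\end{equation}

The function $M^w$ is a finite sum of sinusoids with nonzero frequencies, so it
has a bounded primitive. With \eqref{edge} this gives $\int\varphi y^0=O(1)$,
and then $\int\varphi y=O(1+a\ell)=O(1)$. Given the past and the phases,
$\int\varphi y$ is fixed and $\int\chi M\,\dd B$ is centred Gaussian. For a
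design, $\E'M(t)M(t)^\T=N$. The statements on the second and fourth moments
follow.

Next, $\E'\varphi=0$, so $y^0$ does not contribute to $\E'Y$. Adding $\pi$ to all
phases changes the sign of $\tilde S$. It changes the sign of $\varphi$ for a
design and preserves it for a pilot. Thus the quadratic term of \eqref{taylor}
drops out for a design, and the linear term for a pilot. We have
$\tilde S(t)=S^{D(t)}(t)$ for $t\ge t_0+2\DM$. By this and \eqref{edge},
replacing $\varphi$ by $\chi M^w$ and $\tilde S$ by $S^{D(t)}(t)$ changes
$\int\varphi\tilde S^\T$ and $\int\varphi\,\tilde S^\T\nabla^2Q(x)\tilde S$ by
$O(1)$. Finally, averaging over the phases gives, for every $t$, $d$ and
symmetric matrix $A$,
\begin{align*}
\E'\big[M^w(t)S^d(t)^\T\big]
&=\sum_l\re\big[\bar m_lW(\ii\omega_l)(E_{\omega_l}(d)s_l)^\T\big]
&&\text{(design)},\\
\tfrac12\E'\big[M_p^w(t)\,S^d(t)^\T AS^d(t)\big]
&=A_{jk}W(\ii(\alpha+\beta))\,\ee^{-\ii\alpha d_j-\ii\beta d_k}
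&&\text{(pilot)}.
\end{align*}
Since $D$ is deterministic, we may put $d=D(t)$ and integrate over the block.

\subsection*{A3: Proof of Lemma \ref{l4}}

Let $\mathcal B_\delta$ be the compact set of designs with $n^2+1$ tones,
$\delta\le\omega_l\le1/\delta$ and $|s_l|,|m_l|\le1/\delta$. The function
$\Psi_\delta$ is uniformly continuous on $\mathcal B_\delta\times\mathcal X$. So
there is a finite set $\mathcal L_\delta\subset\mathcal B_\delta$ with
$\min_{\mathcal L_\delta}\Psi_\delta\le\min_{\mathcal B_\delta}\Psi_\delta+\delta$
on $\mathcal X$.

(i) Let $\mathcal O$ consist of $0$ and the frequencies used in
$\mathcal L_\delta$. For $\omega_0>0$ with $W(\ii\omega_0)\ne0$, let the pilot
consist of all $(j,k,-\omega,\omega+\omega_0)$ with $\omega\in\mathcal O$ and all
$(j,j,\omega,0)$ with $\omega\in\mathcal O\setminus\{0\}$. Then
\[
\Big|\frac{\Gamma_{(j,k,-\omega,\omega+\omega_0)}}{W(\ii\omega_0)}
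-H_\nu(\omega)_{jk}\Big|\le\hhi\DM\omega_0,\qquad
\Gamma_{(j,j,\omega,0)}=H_{jj}\,G_\nu(\omega)_{jj}.
\]
Note that $H_\nu(0)=H$, $H_{jj}\ge\hlo$, and $G_\nu$ is diagonal. On
$\mathcal X$, each $\Psi_\delta(\mathsf d;\cdot)$ is a Lipschitz function of $H$
and of the matrices $H_\nu(\omega_l),G_\nu(\omega_l)$. Therefore both
differences in (i) are at most $C_\delta(\omega_0+\eta/|W(\ii\omega_0)|)$, with
$C_\delta$ independent of $\omega_0$ and $\eta$. Choose $\omega_0$ small by
\eqref{small}, and then $\eta$ small.

(ii) If $H/\lambda\le H'\le\lambda H$, then replacing $H$ by $H'$ changes $\Psi$
by a factor of at most $\lambda$. By Lemma~\ref{l2}, $V(\Delta,\cdot)$ is
therefore continuous. Fix $\epsilon>0$. Each
$(\nu,H)\in\mathcal P(\Delta)\times\mathcal H$ has a design with $n^2+1$ tones,
$K_\nu=I$ and $\Psi<V(\Delta,H)+\epsilon$. For $(\nu',H')$ in a neighbourhood,
$\|K_{\nu'}^{-1}\|\le2$, and replacing $m_l$ by $K_{\nu'}^{-1}m_l$ gives a design
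with the same two properties at $(\nu',H')$. Finitely many such neighbourhoods
cover $\mathcal P(\Delta)\times\mathcal H$. For small $\delta$, all the resulting
designs lie in $\mathcal B_\delta$. Then $V_\delta\le V+\epsilon+\delta$ on
$\mathcal H$.

\subsection*{A4: Proof of Theorem \ref{t1}(i)}

Fix $\nu\in\mathcal P(\Delta)$ and a feasible $X$. We show that the lower limit
is at least $\sigma\tr X$. The proof has two parts. (A) Fast-varying delays can
imitate the distributed delay $\nu$. (B) The bound holds for the distributed
delay.

\emph{Proof of part A.} Fix $T$, $Q$ and the controller. The \emph{relaxed loop}
is \eqref{plant} with $y$ replaced by $\bar y(t)=\int Q(u^d(t))\,\nu(\dd d)$.
Let $\bar J(Q)=\E\int_0^T(\bar y-Q^\star)\,\dd t$ be its loss. We claim that
\begin{equation}\label{relax}
\sup_DJ_T(\mathcal C_T,Q,D)\ge\bar J(Q).
\end{equation}
Let $u,Z$ be the signals of the relaxed loop. Let $D,D'$ be random delays that
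are constant on the cells $[qh,(q+1)h)$. Their values are independent, have law
$\nu$, and are independent of $(\zeta,B)$. Put
\[
e^D(t)=Q(u^{D(t)}(t))-\bar y(t),\qquad f^D=\sigma^{-1}\mathcal We^D,\qquad
\mathcal E(f)=\exp\Big(\int_0^Tf\,\dd B-\frac12\|f\|_2^2\Big).
\]
The processes $e^D,f^D$ are bounded uniformly in $h$. Hence $\mathcal E(f^D)$
and $\mathcal E(f^D+f^{D'})$ have mean one and second moments bounded uniformly
in $h$. By Girsanov's theorem and uniqueness of solutions, weighting by
$\mathcal E(f^D)$ gives $(\zeta,D,Z)$ the law of the true loop with the
independent random delay $D$. So the left side of \eqref{relax} is at least
\begin{equation}\label{two}
\E\Big[\Lambda\int_0^T(\bar y-Q^\star)\,\dd t\Big]
+\E\big[\mathcal E(f^D)\langle1,e^D\rangle\big],\qquad
\Lambda=\E[\mathcal E(f^D)\,|\,\zeta,Z].
\end{equation}
Given $(\zeta,Z,D')$, the restrictions of $e^D$ to different cells are
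independent and centred. Thus $\E\langle\psi,e^D\rangle^2=O(h)$ for every
uniformly bounded $\psi$ determined by $(\zeta,Z,D')$. Taking $\psi=1$ shows
that the second term of \eqref{two} vanishes as $h\to0$. Taking
$\psi=\sigma^{-1}\mathcal W^*f^{D'}$, with $\mathcal W^*$ the adjoint in
$L^2[0,T]$, shows that the uniformly bounded variable
$\langle f^D,f^{D'}\rangle$ tends to zero in mean square. Since $B$ is
determined by $(\zeta,Z)$, the two weights are conditionally independent, and
\[
\E(\Lambda-1)^2=\E\big[\mathcal E(f^D)\mathcal E(f^{D'})\big]-1
=\E\big[\mathcal E(f^D+f^{D'})\big(\ee^{\langle f^D,f^{D'}\rangle}-1\big)\big]\to0 .
\]
So the first term of \eqref{two} tends to $\bar J(Q)$, which proves
\eqref{relax}.

\emph{Proof of part B.} Here $C$ denotes constants independent of $T\ge2\DM+1$
and of the controller. Place the origin at the centre of $\Theta$, and let
\[
Q(\theta)=\tfrac12\theta^\T H\theta-g^\T\theta+c,\qquad
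(g,c)\sim\mathcal N(0,\tau^2I_{n+1}),\qquad\tau=T^{-1/8}.
\]
Put $\theta^\star=H^{-1}g$ and $Q^\star=Q(\theta^\star)$, and let $\mathcal J$
be the prior mean of $\bar J(Q)$. We have $Q\in\mathcal Q$ when $(g,c)$ lies in
a fixed ball, and $0\le\bar J(Q)\le CT(1+|g|^2)$ always. The maps outside
$\mathcal Q$ therefore contribute $o(1)$ to $\mathcal J$. By \eqref{relax}, it
suffices to bound $\mathcal J$ from below.

Let $\mathcal Gu=\mathcal W\int u^d\,\nu(\dd d)$. The drift of $Z$ is affine in
$(g,c)$, with regressor $\Phi=(-\mathcal Gu,\mathcal W1)$. By Girsanov's
formula, the posterior given $(\zeta,Z|_{[0,T]})$ is Gaussian with precision
matrix $\tau^{-2}I+\sigma^{-2}\int_0^T\Phi\Phi^\T\dd t$. Let $P$ be the
posterior covariance of $g$, and $\hat\theta$ the posterior mean of
$\theta^\star$. Since $u$ is determined by the data,
\begin{equation}\label{pyth}
2\mathcal J=A_1^2+A_2^2,\qquad
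A_1^2=\E\int_0^T\!\!\int|u^d-\hat\theta|_H^2\,\nu(\dd d)\,\dd t,\qquad
A_2^2=T\,\E\tr(H^{-1}P).
\end{equation}
By the Schur complement, $z^\T P^{-1}z$ is the minimum over $c'$ of the
quadratic form of the precision matrix at $(z,c')$. The choice
$c'=z^\T\hat\theta$ gives
\[
z^\T P^{-1}z\le\tau^{-2}|z|^2(1+|\hat\theta|^2)
+\sigma^{-2}\|z^\T\mathcal G(u-\hat\theta)\|_2^2 .
\]
Summing over the rows $z^\T$ of $R=H^{1/2}X$, we obtain
\begin{equation}\label{prec}
\tr(RP^{-1}R^\T)\le C\tau^{-2}(1+|\hat\theta|^2)
+\sigma^{-2}\|R\,\mathcal G(u-\hat\theta)\|_2^2 .
\end{equation}

Let $f=u-\hat\theta$ on $[0,T-\DM]$ and $f=0$ elsewhere, and let $\hat f$ be its
Fourier transform. By conjugation, \eqref{lmi} also holds for $\omega<0$.
Plancherel's theorem, applied path by path, gives
\[
\|R\,\mathcal Gf\|_2^2\le\frac1{2\pi}\int_{\R}|RG_\nu\hat f|^2\dd\omega
\le\frac1{2\pi}\int_{\R}\hat f^*H_\nu\hat f\,\dd\omega
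=\int_0^T\!\!\int|f^d|_H^2\,\nu(\dd d)\,\dd t .
\]
On $[-\DM,T]$, the functions $f$ and $u-\hat\theta$ differ on a set of length
$2\DM$, by at most $C(1+|\hat\theta|)$. Replacing one by the other changes the
square roots of the first and last expressions by at most $C(1+|\hat\theta|)$.
Also $\E|\hat\theta|^2\le\E|\theta^\star|^2\le C$. Hence \eqref{prec} yields
\[
\big(\E\tr(RP^{-1}R^\T)\big)^{1/2}\le A_1/\sigma+C/\tau .
\]
Now $\tr X$ is the Frobenius product of $RP^{-1/2}$ and $H^{-1/2}P^{1/2}$. By
the Cauchy--Schwarz inequality and \eqref{pyth},
\[
\sigma\sqrt T\,\tr X\le(A_1+C/\tau)A_2\le\mathcal J+CT^{1/8}\sqrt{\mathcal J}.
\]
Thus $\mathcal J\ge\sigma\sqrt T\tr X-CT^{3/8}$, which proves (i).

\subsection*{A5: Proof of Theorem \ref{t1}(ii)}

Here $C$ denotes constants that depend only on the known data in
\textbf{A1--A3}, and not on $\delta$. The symbols $O$ and $o$ refer to
$T\to\infty$ with $\delta$ fixed, and are uniform in $Q$, $\Delta$ and $D$. By
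Lemma~\ref{l4}(ii) for the whole cube, we may take $\delta$ so small that
$V_\delta(\Delta,H)\le C$ for all $\Delta$ and $H\in\mathcal H$.

Steps 1--4 last $O(T^{9/10})$, and $T^{4/5}\le L=O(T^{9/10})$. All amplitudes
are bounded by negative powers of $T$. So for large $T$ the controller is
admissible and Lemma~\ref{l3} applies. The proof has three parts. (A) We bound
the error after Step 1. (B) We show that the chosen design suits the delays on
$I_2$. (C) We add up the losses.

\emph{Proof of part A.} Put $U_q=|x_q-\theta^\star|^2$, $g_q=Y_q/a_1$ and
$\lambda=1/(a_1^2\ell)$. For large $T$, the matrix that multiplies
$\nabla Q(x_q)$ in $\E'g_q$ is within $\hlo/(2\hhi)$ of $I$. By \textbf{A1} and
Lemma~\ref{l3},
\[
\E'(x_q-\theta^\star)^\T g_q\ge\tfrac{\hlo}2U_q-Ca_1^2\sqrt{U_q}
\ge\tfrac{\hlo}4U_q-Ca_1^4,\qquad\E'|g_q|^4\le C\lambda^2 .
\]
The projection in \eqref{sa} is nonexpansive, so
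\[
U_{q+1}^2\le U_q^2-4\kappa_qU_q(x_q-\theta^\star)^\T g_q
+10\kappa_q^2U_q|g_q|^2+2\kappa_q^4|g_q|^4 .
\]
Young's inequality and $\kappa_q\le2/\hlo$ give
\[
\E U_{q+1}^2\le\big(1-\tfrac12\hlo\kappa_q\big)\E U_q^2
+C\kappa_q(a_1^8+\kappa_q^2\lambda^2),\qquad
1-\tfrac12\hlo\kappa_q=\frac q{q+3}.
\]
Multiplying by $(q+1)(q+2)(q+3)$ and summing, we find
$\E U_q^2\le C(a_1^8+\lambda^2/q^2)$ for $q\ge1$. In particular,
$\tilde x=x-\theta^\star$ satisfies
\begin{equation}\label{pre}
\E|\tilde x|^4\le\frac C{\delta^2T},\qquad\E|\tilde x|^2\le\frac C{\delta\sqrt T}.
\end{equation}
During a block, each argument of $Q$ comes from that block or the previous one.
So the loss in Step 1 is at most
\begin{equation}\label{loss1}
C\ell\sum_{q<q_1}(\E U_q+a_1^2)\le C\delta\sqrt T+O(T^{2/5}\ln T).
\end{equation}

\emph{Proof of part B.} Let $\nu_1,\nu_2$ be the occupation measures of $D$ on
$I_1,I_2$. Both lie in $\mathcal P(\Delta)$. Given the windows, the variables
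$Y-\E'Y$ are martingale differences. Their contribution to $\hat\Gamma$ has
mean square $O(1/(a_2^4L))=O(\sqrt{L/T})=o(1)$. Since $\Gamma$ is linear in
$\nu$, Lemma~\ref{l3}, \eqref{pre} and the Lipschitz continuity of $\nabla^2Q$
give $\E|\hat\Gamma-\Gamma(\nu_1,H)|^2=o(1)$.

Apply Lemma~\ref{l1} to the values of $\Gamma(\cdot,H)$ at the occupation
measures of the $2^r$ units. These vectors are deterministic and bounded, so
$\E|\Gamma(\nu_1,H)-\Gamma(\nu_2,H)|^2=O(1/\ln T)$. Therefore the event
\[
\mathcal S=\{|\hat\Gamma-\Gamma(\nu_2,H)|\le\eta\}
\]
has probability $1-o(1)$. It belongs to the $\sigma$-field $\mathcal F$
generated by the windows and by everything before $I_2$. On $\mathcal S$ we have
$|\Gamma(\tilde\nu,\tilde H)-\Gamma(\nu_2,H)|\le2\eta$. By Lemma~\ref{l4}(i), on
$\mathcal S$ the chosen design satisfies
\begin{equation}\label{good}
\Psi_\delta(\mathsf d;\nu_2,H)\le V_\delta(\Delta,H)+2\delta\le C,\qquad
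\|K_{\nu_2}-I\|\le C\delta,\qquad\|\tilde H-H\|\le\delta .
\end{equation}

\emph{Proof of part C.} Each transition between steps costs $O(1)$. By
\eqref{pre}, Steps 2 and 3 cost
$O(T^{9/10}\E|\tilde x|^2)+O(\E a_2^2L)=o(\sqrt T)$, because
$a_2^2L=(TL)^{1/4}$.

Consider Step 4. During the first $2\DM$ time units of a block,
$y-Q^\star=O(|\tilde x|^2+a_3^2)$. During the rest, \eqref{taylor} gives
\[
\E[y(t)-Q^\star|\mathcal F]=\frac{a_3^2}2\sum_l|E_{\omega_l}(D(t))s_l|_H^2
+O\big(|\tilde x|^2+a_3^2|\tilde x|+a_3^3\big).
\]
As $a_3^2L=\sigma\sqrt T$ and $\mathcal L_\delta$ is finite, the loss in Step 4 is
\begin{equation}\label{loss4}
\frac{\sigma\sqrt T}2\,
\E\Big[1_{\mathcal S}\sum_ls_l^*H_{\nu_2}(\omega_l)s_l\Big]+o(\sqrt T).
\end{equation}

For Step 5, let $\xi$ be the average of the martingale differences
$(Y-\E'Y)/a_3$ over the $L/\ell$ blocks of $I_2$. By Lemma~\ref{l3} and
Burkholder's inequality,
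\[
\E[\xi|\mathcal F]=0,\qquad
\E[\xi\xi^\T|\mathcal F]\le\sigma T^{-1/2}\big(N+o(1)I\big),\qquad
\E|\xi|^4=O(1/T).
\]
The error before projection, $z=\tilde x-\tilde H^{-1}\hat g$, is
\[
z=(I-\tilde H^{-1}K_{\nu_2}H)\tilde x-\tilde H^{-1}\xi+z',\qquad
z'=O\big(|\tilde x|/\ell+|\tilde x|^2+a_3^2\big).
\]
Here $\tilde x$ is bounded and $a_3^2\le\sigma T^{-3/10}$. So \eqref{pre} gives
$\E|z'|^2=o(T^{-1/2})$ and $\E|z|^4=O(1/T)$. By H\"older's inequality,
$\E|z|^3$ and $\E[1_{\mathcal S^c}|z|^2]$ are $o(T^{-1/2})$.

On $\mathcal S$, \eqref{good} implies
$\|I-\tilde H^{-1}K_{\nu_2}H\|\le C\delta$ and
$\tilde H^{-1}H\tilde H^{-1}\le(1+C\delta)H^{-1}$. The first term of $z$ is
$\mathcal F$-measurable, hence conditionally orthogonal to the second. Using
\eqref{pre} again,
\begin{equation}\label{loss5}
\sqrt T\,\E|z|_H^2\le C\delta
+(1+C\delta)\,\sigma\,\E\big[1_{\mathcal S}\tr(H^{-1}N)\big]+o(1).
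\end{equation}
The projection in Step 5 is inactive unless $|z|$ exceeds the distance from
$\Theta$ to the boundary of $\mathcal U$. In both cases
$Q(\Pi_{\mathcal U}(\theta^\star+z))-Q^\star\le\frac12|z|_H^2+C|z|^3$. Thus
Step 5 costs at most $\frac T2\E|z|_H^2+o(\sqrt T)$.

Combining \eqref{loss1}--\eqref{loss5}, we find a number $T_0(\delta)$,
independent of $Q$, $\Delta$ and $D$, such that
\[
J_T/\sqrt T\le\sigma V_\delta(\Delta,H)+C\delta\qquad\text{for }T\ge T_0(\delta).
\]
Let $\delta(T)\to0$ so slowly that $T\ge T_0(\delta(T))$ for all large $T$, and
hold $u=x_0$ for the other $T$. Lemma~\ref{l4}(ii) completes the proof.

\subsection*{A6: Proofs of Corollaries \ref{c1}--\ref{c4}}

Translating $\nu$ by $\bar D$ transforms both sides of \eqref{lmi} by the
congruence $E_\omega(\bar D)$, so it does not change $v$. Neither does
replacing $H$ by $AHA$ with $A>0$ diagonal, as is seen by replacing $X$ by
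$A^{-1}XA$. We therefore take $\bar D=0$. Note also that $c^2X^\T HX\le H$ with
$c>0$ implies $\tr X\le n/c$, with equality for $X=I/c$.

\emph{Corollary \ref{c1}.} A point mass $\nu$ gives the lower bound. Letting
$\omega\to0$ in \eqref{lmi} gives the upper bound. If $\Delta$ is finite,
Dirichlet's approximation theorem provides frequencies $\omega\to\infty$ along
which $E_\omega(d)\to I$ for all $d\in\Delta$. Then \eqref{lmi} implies
$\|W\|_\infty^2X^\T HX\le H$.

\emph{Corollary \ref{c2}.} If $\mu$ is the law of $t$, then $H_\nu=H$ and
$G_\nu=W\hat\mu I$. So $v=n/\sup|W\hat\mu|$ and $V=n/\gamma$. Since
$|\hat\mu|\le1$, statements (i) and (ii) follow from the classical identity
\[
\min_{\mu\in\mathcal P([-\rho,\rho])}\ \sup_{\omega\ge\Omega}|\hat\mu(\omega)|
=1/\cosh(\Omega\rho),
\]
whose proof we recall. The function
$f_\rho(\omega)=\cos(\rho\sqrt{\omega^2-\Omega^2})$ satisfies
\[
f_\rho(\omega)=\cos\rho\omega
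+\Omega^2\int_0^\rho\frac{\sin(\rho-s)\omega}\omega\,f_s(\omega)\,\dd s .
\]
Both $\cos s\omega$ and $\omega^{-1}\sin s\omega$ are transforms of positive
measures on $[-s,s]$. By iteration, $f_\rho$ is the transform of a positive
measure on $[-\rho,\rho]$, whose mass is $f_\rho(0)=\cosh(\Omega\rho)$. As
$|f_\rho(\omega)|\le1$ for $\omega\ge\Omega$, this gives ``$\le$''. Conversely,
put $\omega_l^2=\Omega^2+(l\pi/\rho)^2$. Summing the residues of
$\cos(t\sqrt{z^2+\Omega^2})/[(z^2+\Omega^2)\sin\rho z]$ gives, for $|t|\le\rho$,
\[
\sum_{l\in\mathbf Z}\frac{(-1)^l\cos\omega_lt}{\omega_l^2}
=\frac\rho{\Omega\sinh\Omega\rho},\qquad\text{whereas}\qquad
\sum_{l\in\mathbf Z}\frac1{\omega_l^2}=\frac{\rho\coth\Omega\rho}\Omega .
\]
Integrating the first identity against $\mu$ gives ``$\ge$''.

\emph{Corollary \ref{c3}.} We may assume $H=H_{\mathrm u}$. Let $\nu$ be uniform
on the cube and $f=\sin(\rho\omega)/(\rho\omega)$. Then $G_\nu=WfI$ and
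$H_\nu=f^2H+(1-f^2)I$. We have $|W(\ii\omega)|\le w_1\omega$. The inequality
$1/\sin^2s-1/s^2\ge1/3$ gives $1-f^2\ge f^2\rho^2\omega^2/3$. Hence
$X=\rho H^{-1/2}/(\sqrt3w_1)$ is feasible, which proves the lower bound.

For any $\nu$, with marginals $\nu_j$, the diagonal entries of \eqref{lmi} give
$|W\hat\nu_j|\,|Xe_j|_H\le1$. Thus $|Xe_j|_H\le1/\gamma$, and
\[
\tr X\le\gamma^{-1}\sum_j|e_j|_{H^{-1}}
\le\gamma^{-1}\sqrt{n\tr H^{-1}}\le\gamma^{-1}\sqrt n\,\tr H^{-1/2}.
\]
For $n\ge2$, $\tr H_{\mathrm u}^{-1/2}$ is unbounded over $H>0$. The last
assertion follows from this and Corollary~\ref{c1}.

\emph{Corollary \ref{c4}.} After rescaling time we may take $\rho=1$ and let
$b\to0$. Let $\nu$ have covariance $\Sigma$, and put $F=\int E_\omega\,\dd\nu$.
Then
\begin{equation}\label{var}
H_\nu=F^*HF+\int(E_\omega-F)^*H(E_\omega-F)\,\dd\nu .
\end{equation}
Here $F=I+O(\omega)$, and the integral equals
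$\omega^2H\circ\Sigma+O(\omega^3)$. For small $\omega$, \eqref{lmi} is therefore
equivalent to
\begin{equation}\label{low}
X^\T HX\le(1+b^2/\omega^2)\big(H+\omega^2H\circ\Sigma+O(\omega^3)\big),
\end{equation}
with a remainder that is uniform in $\nu$ and independent of $b$. Let $z_k$ be
$H$-orthonormal eigenvectors of $H^{-1}(H\circ\Sigma)$ with eigenvalues
$\lambda_k^2$, where $\lambda_k\ge0$. The trace in the corollary is
$\sum_k\lambda_k$, and
$\tr X=\sum_kz_k^\T HXz_k\le\sum_k|Xz_k|_H$.

Fix $\epsilon\in(0,1)$. Testing \eqref{low} on $z_k$ at
$\omega^2=b/(\lambda_k+\epsilon)$ gives $|Xz_k|_H\le1+b(\lambda_k+\epsilon)$ for
small $b$, uniformly in $\nu$. This proves the upper bound.

For the lower bound, by continuity of $\sum_k\lambda_k$ it suffices to consider
a fixed $\nu$ that contains the uniform law with positive weight. Then
$H\circ\Sigma>0$. Define $X$ by $Xz_k=(1+(1-\epsilon)b\lambda_k)z_k$. For
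$\omega$ below some $\omega_\epsilon>0$, the last factor in \eqref{low} is at
least $H+(1-\epsilon)^2\omega^2H\circ\Sigma$. So \eqref{low} holds there, because
$(1+b^2/\omega^2)(1+\omega^2s^2)\ge(1+bs)^2$. For $\omega\ge\omega_\epsilon$,
the integral in \eqref{var} is at least $\lambda_{\min}(H)(I-F^*F)\ge cI$, with
$c>0$ independent of $b$ and $\omega$. Since $|W|\le1$ and $X^\T HX=H+O(b)$,
\eqref{lmi} holds there too for small $b$. Thus
$V\ge n+(1-\epsilon)b\sum_k\lambda_k$ for small $b$.

\begin{thebibliography}{99}\small
\bibitem{do} C.~L. Dolph. A current distribution for broadside arrays which
optimizes the relationship between beam width and side-lobe level.
\emph{Proc. IRE}, 34, 1946.
\bibitem{dr} A.~Drucker. High-confidence predictions under adversarial
uncertainty. \emph{ACM Trans. Comput. Theory}, 5, 2013.
\bibitem{el} G.~Elfving. Optimum allocation in linear regression theory.
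\emph{Ann. Math. Statist.}, 23, 1952.
\bibitem{gkn} A.~Ghaffari, M.~Krsti\'c and D.~Ne\v si\'c. Multivariable
Newton-based extremum seeking. \emph{Automatica}, 48, 2012.
\bibitem{jfy} A.~Jbara, E.~Fridman and X.~Yang. Extremum seeking of static maps
in the presence of unknown large time-varying delays. arXiv:2604.04754, 2026.
\bibitem{ks} I.~Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic
Calculus}. Springer, 2nd edition, 1991.
\bibitem{kw} M.~Krsti\'c and H.-H. Wang. Stability of extremum seeking feedback
for general nonlinear dynamic systems. \emph{Automatica}, 36, 2000.
\bibitem{lzs} J.~Li, Y.~Zhu and H.~Su. On delay-robustness of extremum seeking
of nonlinear static maps with small disturbance. arXiv:2609.16523, 2026.
\bibitem{mk} M.~Malisoff and M.~Krsti\'c. Multivariable extremum seeking with
distinct delays using a one-stage sequential predictor. \emph{Automatica}, 129,
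2021.
\bibitem{me} R.~K. Mehra. Optimal input signals for parameter estimation in
dynamic systems: survey and new results. \emph{IEEE Trans. Automat. Control},
19, 1974.
\bibitem{okt} T.~R. Oliveira, M.~Krsti\'c and D.~Tsubakino. Extremum seeking for
static maps with delays. \emph{IEEE Trans. Automat. Control}, 62, 2017.
\bibitem{qv} M.~Qiao and G.~Valiant. A theory of selective prediction.
\emph{Conference on Learning Theory}, 2019.
\bibitem{rokg} D.~Ru\v siti, T.~R. Oliveira, M.~Krsti\'c and M.~Gerdts.
Robustness to delay mismatch in extremum seeking. \emph{Eur. J. Control}, 62,
2021.
\bibitem{sh} O.~Shamir. On the complexity of bandit and derivative-free
stochastic convex optimization. \emph{Conference on Learning Theory}, 2013.
arXiv:1209.2388.
\bibitem{ss} M.~S. Stankovi\'c and D.~M. Stipanovi\'c. Extremum seeking under
stochastic noise and applications to mobile sensors. \emph{Automatica}, 46, 2010.
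\bibitem{st} W.~J. Studden. Elfving's theorem and optimal designs for quadratic
loss. \emph{Ann. Math. Statist.}, 42, 1971.
\bibitem{vm} G.~J. van der Maas. A simplified calculation for
Dolph--Tchebycheff arrays. \emph{J. Appl. Phys.}, 25, 1954.
\bibitem{wa} J.~Warga. \emph{Optimal Control of Differential and Functional
Equations}. Academic Press, 1972.
\bibitem{yf} X.~Yang and E.~Fridman. Extremum seeking in the presence of large
delays via time-delay approach to averaging. arXiv:2310.09474, 2023.
\bibitem{yu} Q.~Yu, Y.~Wang, B.~Huang, Q.~Lei and J.~D. Lee. Sample complexity
for quadratic bandits: Hessian dependent bounds and optimal algorithms.
\emph{NeurIPS}, 2023. arXiv:2306.12383.
\end{thebibliography}

\end{document}
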